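# Sharp Leave-one-out Bounds for Support Vector Regression When Support Vectors Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

Span bounds on the leave-one-out (loo) error of support vector regression (SVR) have been justified only when deleting a point leaves the other support vectors unchanged. We remove this condition. For L2-SVR, the modified span bound with smoothing parameter $\eta$ holds for all data if and only if $\eta\ge 2\epsilon$. The worst ratio of the loo error to this bound is exactly $\max(1,2\epsilon/\eta)$. We also lower the constant 4 of the radius margin bound to an optimal leading constant 1, and give the unmodified span bound a computable two-sided error term.

## 1 Introduction

The parameters of a support vector machine are often chosen by minimizing a bound on the loo error. For regression, Chang and Lin (2005) derived a radius margin bound and two span bounds. The first needs only a mild assumption but is loose. The span bounds are much more accurate in practice, but their proof requires that no deletion change the remaining support vectors. This article shows that a span bound can be proved without that requirement, at no extra computational cost.

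Let $(\mathbf x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,l$, be the data. For a feature map $\phi$, write $\phi_i=\phi(\mathbf x_i)$ and $K_{ij}=\phi_i^T\phi_j$. Given $C>0$ and $\epsilon\ge0$, L2-SVR finds $f(\mathbf x)=\mathbf w^T\phi(\mathbf x)+b$ by solving

$$\min_{\mathbf w,b}\quad \frac12\|\mathbf w\|^2+\frac C2\sum_{i=1}^l\big(|y_i-f(\mathbf x_i)|-\epsilon\big)_+^2, \tag{1.1}$$

where $x_+=\max(x,0)$. Let $f^t$ be any solution with the $t$th point deleted, and define

$$loo_t=|y_t-f^t(\mathbf x_t)|,\qquad loo=\sum_{t=1}^l loo_t .$$

Spans were introduced for classification by Vapnik and Chapelle (2000). Their bound that allows support vectors to change involves the product of a span and the diameter of the data, rather than a squared span. Chapelle, Vapnik, Bousquet, and Mukherjee (2002) added a penalty to make the span continuous. Its weight $\eta$ has since been set empirically (Gold and Sollich 2003; Chang and Lin 2005). We show that for regression this penalty, with weight $2\epsilon$, is exactly the correction needed when support vectors change.

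Two other lines of work are related. For models without an unpenalized offset $b$, bounds in terms of $K_{tt}$ need no condition on the support vectors (Jaakkola and Haussler 1999; Zhang 2003; Raginsky and Recht 2026). The same is true of the regions that Okumura, Suzuki, and Takeuchi (2015) and Hanada et al. (2023) construct around a retrained solution. These bounds depend on the length of $\phi_t$, not on how well the other points approximate it. Newton-step approximations of the loo error do use that information. Their guarantees assume, for example, random designs (Rahnama Rad and Maleki 2020; Bellec 2026) or a smoother loss than that of (1.1) (Wilson, Kasy, and Mackey 2020).

Section 2 recalls the existing bounds for SVR. Section 3 states the new ones, and Section 4 treats their cost and tightness. Section 5 concludes. Longer proofs are collected in the appendices.

## 2 Existing Bounds for Regression: a Review

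Let $(\boldsymbol\alpha,\boldsymbol\alpha^*)$ be the dual solution of (1.1), with $\alpha_i\alpha_i^*=0$. We use

$$\beta_i=\alpha_i^*-\alpha_i,\qquad a_i=|\beta_i|,\qquad A=\sum_i a_i,\qquad \mathcal F=\{i\mid a_i>0\}.$$

Let $\mathbf e$ be the vector of ones and $\mathbf e_i$ the $i$th unit vector. Put $\tilde\phi_i=(\phi_i,\mathbf e_i/\sqrt C)$. The radii of the smallest balls containing all $\phi_i$ and all $\tilde\phi_i$ are $R$ and $\tilde R$, respectively.

### 2.1 Radius Margin Bound

Suppose that the full problem and all loo problems have support vectors. Theorem 1 of Chang and Lin (2005) then gives

$$loo\le 4\tilde R^2A+l\epsilon. \tag{2.1}$$

### 2.2 Span Bound and Modified Span Bound

Let $\Lambda_t$ be the set of real vectors $\boldsymbol\lambda$ indexed by $\mathcal F\setminus\{t\}$ with $\sum_i\lambda_i=1$. Sums involving $\lambda_i$ always run over this index set. For $\eta\ge0$, define

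$$S_t^2(\eta)=\min_{\boldsymbol\lambda\in\Lambda_t}\ \Big\|\tilde\phi_t-\sum_i\lambda_i\tilde\phi_i\Big\|^2+\eta\sum_i\frac{\lambda_i^2}{a_i},\qquad B(\eta)=\sum_{t\in\mathcal F}a_tS_t^2(\eta)+l\epsilon. \tag{2.2}$$

$B(0)$ is the span bound, and $B(\eta)$ with $\eta>0$ is the modified span bound. Theorem 2 of Chang and Lin (2005) gives $loo\le B(0)\le B(\eta)$ under a further hypothesis, which we call the *fixed support condition*: after each deletion, every remaining $\beta_i$ keeps its sign (positive, negative, or zero).

## 3 New Leave-one-out Bounds for Regression

We begin with the optimality condition. Let $\pi(r)$ be the projection of $r$ onto $[-\epsilon,\epsilon]$, and let $\psi(r)=C(r-\pi(r))$. With $r_i=y_i-f(\mathbf x_i)$, a function $f$ solves (1.1) if and only if

$$\mathbf w=\sum_i\beta_i\phi_i,\qquad \sum_i\beta_i=0,\qquad \beta_i=\psi(r_i). \tag{3.1}$$

Thus $r_i=z_i\epsilon+\beta_i/C$ for $i\in\mathcal F$, where $z_i=\operatorname{sign}\beta_i$. For L2-SVR we exclude only the case in which a constant function has zero loss.

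**Assumption 1** $\max_i y_i-\min_i y_i>2\epsilon$.

This is equivalent to $\mathcal F\ne\emptyset$ and is assumed throughout. From $\sum_i\beta_i=0$ we get $|\mathcal F|\ge2$ and $a_t\le A/2$. Nothing is assumed about the loo problems. If $f^t$ is not unique, our bounds hold for every choice.

The first lemma describes how a coefficient responds to a change of its residual. Define

$$\omega(r)=C\,\frac{|r|-\epsilon}{|r|+\epsilon}\quad\text{if }|r|>\epsilon,\qquad \omega(r)=0\quad\text{otherwise.}$$

**Lemma 1** *For real $r$ and $g$, let $\delta=\psi(r+g)-\psi(r)$ and $\zeta=\pi(r+g)-\pi(r)$. Then $g=\delta/C+\zeta$, $|\zeta|\le2\epsilon$, and*

$$\delta g\ \ge\ \delta^2/C+|\psi(r)|\,|\zeta|\ \ge\ \omega(r)g^2.$$

Appendix A contains the proof. The lemma rests on a feature of regression that classification lacks. A support vector that enters the tube can move only $2\epsilon$ before it meets the opposite side and resists again. The next lemma uses this to bound each loo residual.

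**Lemma 2**

1. *If $t\notin\mathcal F$, then $f^t=f$ and $loo_t=|r_t|\le\epsilon$.*
2. *If $t\in\mathcal F$, then for every $\boldsymbol\lambda\in\Lambda_t$,*

$$|r_t|\le loo_t\le\epsilon+a_t\Big\|\tilde\phi_t-\sum_i\lambda_i\tilde\phi_i\Big\|^2+2\epsilon\sum_i\Big(2|\lambda_i|-\frac{a_i}{a_t}\Big)_+ . \tag{3.2}$$

This is proved in Appendix B.

### 3.1 Modified Span Bound for L2-SVR

For $c>0$ we have $(2x-c)_+\le x^2/c$. The last term of (3.2) is therefore at most $2\epsilon a_t\sum_i\lambda_i^2/a_i$, and minimizing over $\boldsymbol\lambda$ produces $S_t^2(2\epsilon)$. Also, (2.2) shows that $S_t^2(2\epsilon)\le\max(1,2\epsilon/\eta)S_t^2(\eta)$ for $\eta>0$. This proves our main result.

**Theorem 1** *For every $t\in\mathcal F$, $loo_t\le\epsilon+a_tS_t^2(2\epsilon)$. Hence*

$$loo\ \le\ U\equiv\sum_{t\notin\mathcal F}|r_t|+\sum_{t\in\mathcal F}\big(\epsilon+a_tS_t^2(2\epsilon)\big)\ \le\ B(2\epsilon), \tag{3.3}$$

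*and $loo\le\max(1,2\epsilon/\eta)\,B(\eta)$ for every $\eta>0$.*

As the theorem holds term by term, it also bounds the squared loo error.

To see whether a smaller penalty would do, take any function $d:(0,\infty)\to[0,\infty)$. Let $B_d$ be defined by (2.2) with $\eta/a_i$ replaced by $d(a_i)$.

**Theorem 2** *Fix $C>0$ and $\epsilon>0$.*

1. *The inequality $loo\le B_d$ holds for all data and kernels if and only if $d(a)\ge2\epsilon/a$ for every $a>0$.*
2. *The supremum of $loo/B(\eta)$ over all data and kernels is $\max(1,2\epsilon/\eta)$ if $\eta>0$, and is infinite if $\eta=0$.*

The proof, in Appendix C, uses four points on a line and the linear kernel. Thus both the form $1/a_i$ and the weight $2\epsilon$ are optimal. Without the fixed support condition, no constant multiple of $B(0)$ is a loo bound.

### 3.2 Radius Margin Bound for L2-SVR

A second use of Lemma 2 sharpens (2.1). Let $p=\max_i a_i/A\le1/2$.

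**Theorem 3** *If $p\le1/3$, then*

$$loo\le\frac{\tilde R^2A}{(1-p)^2}+l\epsilon. \tag{3.4}$$

*If $p>1/3$, the same holds with $4\epsilon$ added to the right-hand side. For all $C$, $\epsilon$, and even $l\ge4$, there are data with $p=1/l$ for which (3.4) is an equality.*

Appendix D gives the proof. It also shows that the extra $4\epsilon$ can be attained when the loo problems have no support vectors, a case excluded in (2.1).

The constant in (3.4) is at most $9/4$ and tends to 1 as $p\to0$. For instance, $p=O(1/l)$ if the residuals are bounded and a fixed fraction of them exceed $\epsilon$ in size by a fixed amount. The constant 1 known for models without an offset is thus recovered in the limit.

### 3.3 Span Bound with an Error Term

Under the fixed support condition, $B(0)$ is valid and no larger than $B(2\epsilon)$. We now give a result that needs no such condition and contains this case.

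For $t\in\mathcal F$, let $\boldsymbol\lambda^t$ attain $S_t^2(0)$. Put $\hat\beta_i^t=\beta_i+\beta_t\lambda_i^t$ on $\mathcal F\setminus\{t\}$ and $\hat\beta_i^t=0$ elsewhere. Let $\hat f^t$ have weight vector $\sum_i\hat\beta^t_i\phi_i$. Choose its offset so that the residuals $\hat r_i^t=y_i-\hat f^t(\mathbf x_i)$ satisfy

$$\hat r_i^t=z_i\epsilon+\hat\beta_i^t/C,\qquad i\in\mathcal F\setminus\{t\}. \tag{3.5}$$

Appendix E shows that this offset exists. The violation of the loo optimality condition is

$$\kappa_i^t=\hat\beta_i^t-\psi(\hat r_i^t)\quad(i\ne t),\qquad \kappa_t^t=0.$$

It is nonzero only at points that cross a boundary of the tube when $f$ is replaced by $\hat f^t$.

For $i\in\mathcal F$ let $\underline\omega_i=\min_{t\in\mathcal F\setminus\{i\}}\omega(\hat r_i^t)$, and let $\mathcal E=\{i\in\mathcal F\mid\underline\omega_i>0\}$. For $\boldsymbol\gamma\in\mathbb R^l$ define

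$$\|\boldsymbol\gamma\|_t^2=\min_{\boldsymbol\mu}\ \Big\|\sum_{j=1}^l\gamma_j\phi_j-\sum_i\mu_i\phi_i\Big\|^2+\sum_i\frac{\mu_i^2}{\underline\omega_i}\quad\text{subject to}\quad\sum_i\mu_i=\sum_{j=1}^l\gamma_j, \tag{3.6}$$

where $i$ runs over $\mathcal E\setminus\{t\}$. Set $\Delta_t=\|\mathbf e_t\|_t\,\|\boldsymbol\kappa^t\|_t$, or $\Delta_t=\infty$ if that index set is empty.

**Theorem 4** *For every $t\in\mathcal F$,*

$$\big|loo_t-\epsilon-a_tS_t^2(0)\big|\le\Delta_t.$$

*In particular, $loo\le B(0)+\sum_{t\in\mathcal F}\Delta_t$. Under the fixed support condition, every $\Delta_t$ is zero.*

See Appendix E for the proof. For each $t$ one may take the smaller of the upper bounds in Theorems 1 and 4. The idea of locating a retrained solution from the gradient at a trial point appears in Okumura, Suzuki, and Takeuchi (2015). Lemma 1 replaces their ball by an ellipsoid, which uses the other support vectors and also controls the offset.

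### 3.4 A Span Bound for L1-SVR

L1-SVR replaces the loss in (1.1) by $C\sum_i(|r_i|-\epsilon)_+$, so that $a_i\le C$. In this subsection only, $\mathcal F=\{i\mid0<a_i<C\}$ is the set of free support vectors.

**Theorem 5** *Suppose that the dual solutions of the full problem and of all loo problems have free support vectors. Let $c_i=\min(a_i,C-a_i)$. Then for every $t$,*

$$loo_t\le|r_t|+a_t\min_{\boldsymbol\lambda\in\Lambda_t}\Big\{\Big\|\phi_t-\sum_i\lambda_i\phi_i\Big\|^2+4CR^2\sum_i\frac{\lambda_i^2}{c_i}\Big\}.$$

The argument is in Appendix F. Chang and Lin (2005) make the same assumption and obtain the corresponding bound without the penalty, but also require the fixed support condition. We do not claim that the L1 penalty is optimal.

## 4 Implementation Issues

We now return to L2-SVR.

### 4.1 Calculation of the Bounds

Let

$$M_\eta=\begin{bmatrix}K_{\mathcal F\mathcal F}+\operatorname{diag}(1/C+\eta/a_i)&\mathbf e\\ \mathbf e^T&0\end{bmatrix}.$$

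The formula of Chapelle et al. (2002) for the modified span is

$$S_t^2(\eta)=1/(M_\eta^{-1})_{tt}-\eta/a_t. \tag{4.1}$$

So $U$ needs one SVR training and one matrix inversion, just as $B(\eta)$ does.

Write $\omega_t=\omega(r_t)=(1/C+2\epsilon/a_t)^{-1}$ and $h_t=1-(M_{2\epsilon}^{-1})_{tt}/\omega_t$. The number $h_t$ is the leverage of point $t$ in kernel ridge regression with an offset and weights $\omega_i$. Since $a_t/\omega_t=|r_t|+\epsilon$, Theorem 1 reads

$$loo_t\le\epsilon+a_tS_t^2(2\epsilon)=\frac{|r_t|+\epsilon}{1-h_t}-\epsilon,\qquad t\in\mathcal F. \tag{4.2}$$

This extends the least squares identity $loo_t=|r_t|/(1-h_t)$ (Allen 1974; Cawley and Talbot 2004) to an inequality for SVR.

For Theorem 4, all $\boldsymbol\lambda^t$ come from the columns of $M_0^{-1}$. The linear systems for (3.6) come from one further bordered matrix by deleting at most one row and column. After two inversions, each $\Delta_t$ costs $O(l^2)$ operations.

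### 4.2 Tightness and Parameter Selection

Let $N=\operatorname{tr}\big(K(K+I/C)^{-1}\big)$ be the effective dimension of the kernel matrix.

**Theorem 6** *Let $\Gamma=(2+4CR^2)(N+1)(\epsilon+\max_t|r_t|)$. Then*

$$0\le U-loo\le\Gamma,\qquad\text{whereas}\qquad 4\tilde R^2A+l\epsilon-loo\ge\sum_t(|r_t|-\epsilon)_+-\Gamma.$$

*For the RBF kernel with fixed parameters and inputs in a fixed ball, $N=O((\ln l)^n)$.*

Appendix G proves these estimates. In the RBF setting, suppose that the residuals are bounded and the mean of $(|r_t|-\epsilon)_+$ stays away from zero. Then (2.1) overestimates the loo error by an amount of order $l$, and $U$ overestimates it by only $O((\ln l)^n)$.

There is also a consequence for model selection. If $\hat\theta$ minimizes $U$ over any set $\Theta$ of parameters satisfying Assumption 1, then

$$loo(\hat\theta)\le U(\hat\theta)\le\inf_{\theta\in\Theta}\{loo(\theta)+\Gamma(\theta)\}.$$

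Chang and Lin (2005) used $\eta=0.1$ in their experiments. By Theorem 1, their criterion is a true bound whenever $\epsilon\le0.05$. The average values of $\ln\epsilon$ that they report for it are all at most $-5.6$, well inside this range.

## 5 Conclusions

For L2-SVR, setting the smoothing parameter to the tube width $2\epsilon$ makes the modified span bound valid however the support vectors change. No smaller penalty of the same type has this property. The underlying inequalities also give the optimal leading constant of the radius margin bound and an error term for the unmodified span bound.

We have not run experiments. It remains to determine the best penalty for L1-SVR, and whether a smaller one suffices for a given kernel and a given $C$.

## A Proof of Lemma 1

The identity $r=\psi(r)/C+\pi(r)$ gives $g=\delta/C+\zeta$, and clearly $|\zeta|\le2\epsilon$. Both $\psi$ and $\pi$ are nondecreasing, so

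$$\delta g=\delta^2/C+|\delta||\zeta|.$$

Put $a=|\psi(r)|$. If $a=0$, both inequalities follow at once. By symmetry we may therefore assume $r>\epsilon$.

If $\zeta\neq0$, then $r+g<\epsilon$. Hence $\psi(r+g)\le0$ and $|\delta|\ge a$. This proves the first inequality. By the Cauchy–Schwarz inequality,

$$g^2\le\Big(\frac{\delta^2}C+a|\zeta|\Big)\Big(\frac1C+\frac{|\zeta|}a\Big).$$

The last factor is at most $1/C+2\epsilon/a=1/\omega(r)$, which proves the second. □

## B Proof of Lemma 2

Let $\mathbf w^t$ and $\boldsymbol\beta^t$ be the weight vector and coefficients of $f^t$, with $\beta_t^t=0$. We first record an identity that is used again later.

Let $\hat f$ have weight vector $\hat{\mathbf w}=\sum_i\hat\beta_i\phi_i$, where $\sum_i\hat\beta_i=0$, and any offset. Put $\mathbf u=\hat{\mathbf w}-\mathbf w^t$ and $g_i=\hat f(\mathbf x_i)-f^t(\mathbf x_i)$. The difference $g_i-\mathbf u^T\phi_i$ does not depend on $i$, and $\sum_i(\hat\beta_i-\beta_i^t)=0$. Therefore

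$$\|\mathbf u\|^2=\sum_{i=1}^l(\hat\beta_i-\beta_i^t)g_i. \tag{B.1}$$

Now take $\hat f=f$. The residuals of $f^t$ are $r_i+g_i$. For $i\ne t$, let $\delta_i$ and $\zeta_i$ be the quantities of Lemma 1 for the pair $(r_i,g_i)$. Then $\delta_i=\beta_i^t-\beta_i$, so (B.1) and Lemma 1 give

$$\beta_tg_t=\|\mathbf u\|^2+\sum_{i\ne t}\delta_ig_i\ \ge\ \|\mathbf u\|^2+\sum_{i\in\mathcal F\setminus\{t\}}\Big(\frac{\delta_i^2}C+a_i|\zeta_i|\Big). \tag{B.2}$$

**1) $t\notin\mathcal F$.** The left-hand side of (B.2) is zero. Thus $\mathbf u=0$, and $\delta_i=\zeta_i=0$ for $i\in\mathcal F$. So $f-f^t$ is a constant that vanishes at a support vector, and $f^t=f$.

**2) $t\in\mathcal F$.** By (B.2), $g_t$ is zero or has the sign of $r_t$. Hence $\beta_tg_t=a_t|g_t|$ and

$$loo_t=|r_t|+|g_t|=\epsilon+a_t/C+|g_t|. \tag{B.3}$$

This gives the lower bound.

Let $\mathbf v=\phi_t-\sum_i\lambda_i\phi_i$. Because $\sum_i\lambda_i=1$,

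$$g_t=\mathbf u^T\mathbf v+\sum_i\lambda_i(\delta_i/C+\zeta_i).$$

Applying $2xy\le x^2/a_t+a_ty^2$ and then (B.2), we obtain

$$\begin{aligned}2|g_t|&\le\frac1{a_t}\Big(\|\mathbf u\|^2+\sum_i\frac{\delta_i^2}C\Big)+a_t\Big(\|\mathbf v\|^2+\sum_i\frac{\lambda_i^2}C\Big)+2\sum_i|\lambda_i||\zeta_i|\\&\le|g_t|+a_t\Big(\|\mathbf v\|^2+\sum_i\frac{\lambda_i^2}C\Big)+\sum_i\Big(2|\lambda_i|-\frac{a_i}{a_t}\Big)|\zeta_i|,\end{aligned}$$

with all sums over $\mathcal F\setminus\{t\}$. Subtract $|g_t|$, use $|\zeta_i|\le2\epsilon$, and substitute in (B.3). The result is (3.2), since

$$\Big\|\tilde\phi_t-\sum_i\lambda_i\tilde\phi_i\Big\|^2=\|\mathbf v\|^2+\frac1C\Big(1+\sum_i\lambda_i^2\Big).\qquad\square$$

## C Proof of Theorem 2

We show that for every $d$ and every $a>0$,

$$\sup\frac{loo}{B_d}\ge\frac{a/C+2\epsilon}{a/C+a\,d(a)}. \tag{C.1}$$

This gives necessity in part 1. Taking $d(a)=\eta/a$ and letting $a\to0$ or $a\to\infty$ gives the lower bounds in part 2. The remaining claims follow from Theorem 1.

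Let $\phi(x)=x$ on the real line. Fix $s>0$, let $L$ be large, and set

$$w=\frac{3\epsilon+a/C}s,\qquad\tau=\frac{w+2as}{L-\epsilon/w}.$$

Consider the following data. The last two columns refer to the function $f(x)=wx$.

| $i$ | $x_i$ | $y_i$ | $r_i$ | $\beta_i=\psi(r_i)$ |
|---|---|---|---|---|
| 1 | $-s$ | $-2\epsilon$ | $\epsilon+a/C$ | $a$ |
| 2 | $s$ | $2\epsilon$ | $-\epsilon-a/C$ | $-a$ |
| 3 | $\epsilon/w$ | $-\tau/C$ | $-\epsilon-\tau/C$ | $-\tau$ |
| 4 | $L$ | $wL+\epsilon+\tau/C$ | $\epsilon+\tau/C$ | $\tau$ |

We have $\sum_i\beta_i=0$ and $\sum_i\beta_ix_i=w$, so $f$ is optimal by (3.1).

Delete point 4, and let $w'=2Cs\epsilon/(1+2Cs^2)$. Then $0<w's<\epsilon$ and $w'/w<1/3$. The function $w'x$ has coefficients $-c$ and $c$ at points 1 and 2, where $c=C(\epsilon-w's)$ satisfies $2sc=w'$. Its residual at point 3 has size less than $\tau/C+\epsilon/3$, which is below $\epsilon$ for large $L$. By (3.1), $f^4(x)=w'x$, and

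$$loo\ge loo_4\ge(w-w')L\ge(2\epsilon+a/C)L/s. \tag{C.2}$$

For large $L$, the targets have range greater than $2\epsilon$ after any deletion. So all loo problems have support vectors, and the example does not rely on an ambiguous offset.

To bound $B_d$ from above, we choose each $\boldsymbol\lambda$ supported on $\{1,2\}$. For $t=1,2,3$, put weight one on a point of $\{1,2\}\setminus\{t\}$. These three terms stay bounded as $L\to\infty$.

For $t=4$, take $\lambda_1=(1-L/s)/2$ and $\lambda_2=(1+L/s)/2$. Then $\lambda_1x_1+\lambda_2x_2=x_4$, so

$$B_d\le\tau\Big(\frac1C+d(a)\Big)\frac{1+L^2/s^2}2+O(1)=\Big(a+\frac w{2s}\Big)\Big(\frac1C+d(a)\Big)\frac Ls+O(1).$$

Divide (C.2) by this estimate and let $L\to\infty$. Then let $s\to\infty$, so that $w/s\to0$. This proves (C.1). □

## D Proof of Theorem 3

Let $p_i=a_i/A$ and $\bar\phi=\sum_ip_i\tilde\phi_i$. In (3.2), take $\lambda_i=p_i/(1-p_t)$. Then

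$$\tilde\phi_t-\sum_i\lambda_i\tilde\phi_i=\frac{\tilde\phi_t-\bar\phi}{1-p_t},\qquad\sum_i\Big(2\lambda_i-\frac{a_i}{a_t}\Big)_+=\Big(3-\frac1{p_t}\Big)_+.$$

Summing over $t$ gives

$$loo\le l\epsilon+\frac A{(1-p)^2}\sum_{t\in\mathcal F}p_t\|\tilde\phi_t-\bar\phi\|^2+2\epsilon\sum_{t\in\mathcal F}\Big(3-\frac1{p_t}\Big)_+.$$

The weighted mean minimizes the weighted sum of squared distances, so the first sum is at most $\tilde R^2$. A term of the second sum is nonzero only if $p_t>1/3$. There are at most two such terms, and each is at most one because $p_t\le1/2$. Both bounds follow.

For equality, let $K=I$, $k=1+1/C$, and $a>0$. Take $y_i=z_i(\epsilon+ka)$, with half of the signs positive and half negative. Then $\beta_i=z_ia$ and $b=0$ satisfy (3.1).

After deleting $t$, (3.1) is satisfied by

$$\beta_i^t=\beta_i+\frac{\beta_t}{l-1}\quad(i\neq t),\qquad b^t=-\frac{k\beta_t}{l-1},$$

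because no sign changes when $l\ge4$. Hence $loo_t=\epsilon+kal/(l-1)$. Since $A=la$, $p=1/l$, and $\tilde R^2=k(1-1/l)$, equality holds in (3.4).

If $l=2$ in the same example, $f^t$ may be any constant within $\epsilon$ of the remaining target. The worst choices give $loo=4ka+6\epsilon$, which equals the bound including its extra $4\epsilon$. □

## E Proof of Theorem 4

Fix $t\in\mathcal F$ and omit the superscript from $\boldsymbol\lambda^t$, $\boldsymbol\kappa^t$, and the quantities with hats. Let $\mathbf v=\phi_t-\sum_i\lambda_i\phi_i$ and $\tilde{\mathbf v}=\tilde\phi_t-\sum_i\lambda_i\tilde\phi_i$.

By optimality of $\boldsymbol\lambda$, there is a number $\nu$ with $\tilde\phi_i^T\tilde{\mathbf v}=\nu$ on $\mathcal F\setminus\{t\}$. It follows that $S_t^2(0)=\tilde\phi_t^T\tilde{\mathbf v}-\nu$. In terms of $\mathbf v$,

$$\phi_i^T\mathbf v-\nu=\lambda_i/C\quad(i\in\mathcal F\setminus\{t\}),\qquad\phi_t^T\mathbf v-\nu=S_t^2(0)-1/C.$$

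Thus $\hat f(\mathbf x)=f(\mathbf x)-\beta_t(\mathbf v^T\phi(\mathbf x)-\nu)$ has coefficients $\hat{\boldsymbol\beta}$ and satisfies (3.5). Moreover,

$$|\hat r_t|=\epsilon+a_tS_t^2(0). \tag{E.1}$$

Apply (B.1) to this $\hat f$. Since $\hat\beta_t=0$ and $\beta_i^t=\psi(\hat r_i+g_i)$ for $i\neq t$,

$$\|\mathbf u\|^2+\sum_{i\ne t}\big(\psi(\hat r_i+g_i)-\psi(\hat r_i)\big)g_i=\sum_i\kappa_ig_i.$$

Lemma 1 and the definition of $\underline\omega_i$ now give

$$Q\equiv\|\mathbf u\|^2+\sum_{i\in\mathcal E\setminus\{t\}}\underline\omega_ig_i^2\le\sum_i\kappa_ig_i. \tag{E.2}$$

We may assume $\mathcal E\setminus\{t\}\ne\emptyset$. For any $\boldsymbol\gamma$ and any $\boldsymbol\mu$ feasible in (3.6),

$$\sum_j\gamma_jg_j=\mathbf u^T\Big(\sum_j\gamma_j\phi_j-\sum_i\mu_i\phi_i\Big)+\sum_i\mu_ig_i.$$

By Cauchy–Schwarz, $|\sum_j\gamma_jg_j|\le\|\boldsymbol\gamma\|_t\sqrt Q$. Taking $\boldsymbol\gamma=\boldsymbol\kappa$ and using (E.2) gives $\sqrt Q\le\|\boldsymbol\kappa\|_t$. Taking $\boldsymbol\gamma=\mathbf e_t$ then gives $|g_t|\le\Delta_t$. As $loo_t=|\hat r_t+g_t|$, the first claim follows from (E.1). The bound on $loo$ follows by summing and using Lemma 2 for $t\notin\mathcal F$.

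Under the fixed support condition, $\boldsymbol\beta^t$ vanishes outside $\mathcal F\setminus\{t\}$. On that set, the residuals of $f^t$ are $z_i\epsilon+\beta_i^t/C$. Comparing with (3.5) gives $g_i=(\beta_i^t-\hat\beta_i)/C$ there, and (B.1) becomes

$$\|\mathbf u\|^2=-\|\hat{\boldsymbol\beta}-\boldsymbol\beta^t\|^2/C.$$

Both sides must vanish, so $\hat{\boldsymbol\beta}=\boldsymbol\beta^t$, $\hat f=f^t$, and $\boldsymbol\kappa=0$. This holds for every $t\in\mathcal F$. Hence $\mathcal E=\mathcal F$ and all $\Delta_t$ are zero. □

## F Proof of Theorem 5

For L1-SVR, the last condition of (3.1) says instead that $\beta_i$ is a subgradient of $C(|\cdot|-\epsilon)_+$ at $r_i$. Coefficients that are not free are multiples of $C$. Since $\sum_i\beta_i=0$, there are at least two free ones, so $\Lambda_t\ne\emptyset$.

Identity (B.1) does not depend on the loss, and we use it with $\hat f=f$. Monotonicity of subgradients gives $(\beta_i^t-\beta_i)g_i\ge0$ for $i\ne t$. If $i$ is free, then $r_i$ is at a kink of the loss. Therefore, for all $i\neq t$,

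$$g_i>0\ \Rightarrow\ \beta_i^t\ge C\lceil\beta_i/C\rceil,\qquad g_i<0\ \Rightarrow\ \beta_i^t\le C\lfloor\beta_i/C\rfloor. \tag{F.1}$$

It follows that

$$\|\mathbf u\|^2+\sum_{i\in\mathcal F\setminus\{t\}}c_i|g_i|\le\beta_tg_t. \tag{F.2}$$

If $\beta_t=0$, then (F.2) forces $f^t=f$. By symmetry, assume from now on that $\beta_t>0$, so $g_t\ge0$.

We claim that $g_j\le0$ for some $j\ne t$. Otherwise, with $m_j=C\lceil\beta_j/C\rceil$, (F.1) gives

$$0=\sum_{j\ne t}\beta_j^t\ge\sum_{j\ne t}m_j>\sum_{j\ne t}\beta_j=-\beta_t\ge-C.$$

The strict inequality holds because some $j\ne t$ is free. Being a multiple of $C$, $\sum_{j\neq t} m_j$ must be zero. Then $\beta_j^t=m_j$ for all $j\ne t$, so the loo problem has no free support vector. This contradiction proves the claim.

Viewed as an affine function on the feature space, $f-f^t$ therefore vanishes somewhere on the segment from $\phi_j$ to $\phi_t$. Hence $|g_i|\le2R\|\mathbf u\|$ for all $i$. By (F.2), $\|\mathbf u\|^2\le2CR\|\mathbf u\|$, so $|g_i|\le4CR^2$.

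Finally, let $\boldsymbol\lambda\in\Lambda_t$ and $\mathbf v=\phi_t-\sum_i\lambda_i\phi_i$. As in Appendix B,

$$2g_t\le\|\mathbf u\|^2/a_t+a_t\|\mathbf v\|^2+2\sum_i|\lambda_i||g_i|.$$

Combining this with (F.2) yields

$$g_t\le a_t\|\mathbf v\|^2+\sum_i\Big(2|\lambda_i|-\frac{c_i}{a_t}\Big)|g_i|\le a_t\Big(\|\mathbf v\|^2+4CR^2\sum_i\frac{\lambda_i^2}{c_i}\Big).$$

The theorem follows from $loo_t\le|r_t|+g_t$. □

## G Proof of Theorem 6

Let $T=\sum_t|r_t|$. Lemma 2, Theorem 1, and (4.2) give

$$T\le loo\le U=T+\sum_{t\in\mathcal F}(|r_t|+\epsilon)\frac{h_t}{1-h_t}. \tag{G.1}$$

By (2.2) and (4.1),

$$\frac1{1-h_t}=1+\omega_t\min_{\boldsymbol\lambda\in\Lambda_t}\Big\{\Big\|\phi_t-\sum_i\lambda_i\phi_i\Big\|^2+\sum_i\frac{\lambda_i^2}{\omega_i}\Big\},$$

so $0\le h_t<1$. Let $W=\sum_{i\in\mathcal F\setminus\{t\}}\omega_i$. The choice $\lambda_i=\omega_i/W$ shows that the minimum is at most $4R^2+1/W$.

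The weight $\omega_i=Ca_i/(a_i+2C\epsilon)$ is a nondecreasing, subadditive function of $a_i>0$. Since $a_t\le\sum_{i\ne t}a_i$, we get $\omega_t\le W$. Together with $\omega_t\le C$, this gives

$$1/(1-h_t)\le2+4CR^2. \tag{G.2}$$

Next let $D=\operatorname{diag}(1/\omega_i)$ and $G=K_{\mathcal F\mathcal F}+D$. The upper left block of $M_{2\epsilon}^{-1}$ is $G^{-1}-G^{-1}\mathbf e\mathbf e^TG^{-1}/(\mathbf e^TG^{-1}\mathbf e)$. Using $I/C\preceq D\preceq G$,

$$\begin{aligned}\sum_{t\in\mathcal F}h_t&=\operatorname{tr}(K_{\mathcal F\mathcal F}G^{-1})+\frac{\mathbf e^TG^{-1}DG^{-1}\mathbf e}{\mathbf e^TG^{-1}\mathbf e}\\&\le\operatorname{tr}\big(K_{\mathcal F\mathcal F}(K_{\mathcal F\mathcal F}+I/C)^{-1}\big)+1\le N+1.\end{aligned} \tag{G.3}$$

The last step is eigenvalue interlacing. Now (G.1)–(G.3) give $U\le T+\Gamma\le loo+\Gamma$.

For the radius margin bound, any two of the $\tilde\phi_i$ are at least $\sqrt{2/C}$ apart, so $4\tilde R^2\ge2/C$. Also, $loo\le T+\Gamma\le l\epsilon+A/C+\Gamma$. The second claim follows because $A/C=\sum_t(|r_t|-\epsilon)_+$.

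Finally, suppose that $\|\mathbf x_i\|\le\rho$ and

$$K_{ij}=e^{-\|\mathbf x_i-\mathbf x_j\|^2/(2\sigma^2)}=e^{-(\|\mathbf x_i\|^2+\|\mathbf x_j\|^2)/(2\sigma^2)}\sum_{k\ge0}\frac{(\mathbf x_i^T\mathbf x_j/\sigma^2)^k}{k!}.$$

The terms with $k<q$ form a positive semidefinite matrix of rank at most $q^n$. The other terms form a positive semidefinite matrix with trace at most $l(\rho/\sigma)^{2q}/q!$. By Weyl's inequality, this trace bounds the sum of the eigenvalues of $K$ beyond the largest $q^n$. Hence

$$N\le q^n+Cl(\rho/\sigma)^{2q}/q!.$$

For $q=\lceil\ln l\rceil$ the second term is bounded, so $N=O((\ln l)^n)$. □
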